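\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\hr}{_{\textnormal{hr}}}

\begin{document}

\title{The restrictiveness of the hazard rate order:\\ a proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fried \cite{Fried21} showed that if $\Theta$ and $\Theta'$ are independent and uniformly distributed on the simplex of probability vectors of length $n$, then $\Theta$ is smaller than $\Theta'$ in the hazard rate order with probability $1/2^{n-1}$. We give a two-paragraph proof in which no integral, volume or Jacobian is evaluated: the order consists of $n-1$ inequalities, and a symmetry shows that each of them halves the probability. We also include short derivations, by classical means, of the formulas in \cite{Fried21} for the distribution and the moments of the maximal coordinate of $\Theta$.
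\end{abstract}

\section{Introduction}

This note concerns the probability that one randomly chosen distribution on $n$ points is smaller than another in a given stochastic order, the two being drawn independently and uniformly from the probability simplex. Fried \cite{FriedSPL} introduced this way of measuring the restrictiveness of an order and obtained the values $1/n$ for the usual stochastic order and $1/n!$ for the likelihood ratio order. Cunden, Czartowski, Gramegna and de Oliveira Junior \cite[Theorem 5]{CCGO} later derived the first value from exchangeability, using a theorem of Sparre Andersen. For background on stochastic orders, see \cite{SS}.

For the hazard rate order the value is $1/2^{n-1}$. The only earlier proof that we know of is the one in \cite{Fried20} and \cite[Section 4]{Fried21}. It first finds, by induction on the dimension, the volume of the set of distributions that dominate a fixed one. It then integrates the resulting product over the simplex by means of a nonlinear substitution. We omit both steps by treating the two distributions alike. Once the first $i-1$ coordinates of \emph{both} are known, their remainders, rescaled to have sum $1$, are interchangeable. The $i$th comparison of hazard rates is therefore a fair coin toss, whatever the earlier comparisons were.

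The ingredients have precedents. The description of the order by $n-1$ comparisons of hazard rates is standard \cite[Section 1.B]{SS}, and the dimension reduction in \cite[Lemma 4.2]{Fried21} is a recursive form of it. That the rescaled remainder does not depend on the preceding coordinates is an elementary case of the neutrality of Connor and Mosimann \cite{CM}. Neutrality also underlies the stick-breaking representation, by which the hazard rates are independent beta variables (\cite{CM}; cf.\ \cite{Malmquist}). The theorem could be deduced from that representation, but there is no need to determine the distribution of the hazard rates, and our proof quotes none of these results.

A second topic of \cite{Fried21} is the maximal coordinate of a uniform point of the simplex. Its distribution goes back to Whitworth \cite{Whitworth} and Fisher \cite{Fisher}, its first two moments were treated by Onn and Weissman \cite{OW}, and Schlemm \cite[(2.10)]{Schlemm} expressed all its moments by generalized harmonic numbers. In order to cover all the main results of \cite{Fried21}, we derive these formulas too. Here we claim no new method: we integrate the classical inclusion-exclusion formula term by term, as Pinelis \cite[Corollary 1.4]{Pinelis} does for the expectation.

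Section \ref{sec:main} states the results and Section \ref{sec:pre} fixes conventions. The main theorem is proved in Section \ref{sec:hr}. Section \ref{sec:max}, which is independent of it, deals with the maximal coordinate.

\section{Main results}\label{sec:main}

For $n\in\N$ and $u>0$ let
$$\Delta^{n,u}=\{\theta\in[0,\infty)^n\;|\;\theta_1+\cdots+\theta_n=u\},\qquad \Delta^n=\Delta^{n,1},$$
and let $\U(\Delta^{n,u})$ denote the uniform distribution on $\Delta^{n,u}$. The \emph{hazard rate order} on $\Delta^{n,u}$ is defined by declaring $\theta\leq\hr\theta'$ when
\begin{equation}\label{eq:def}
\Big(\sum_{k=i}^n\theta_k\Big)\Big(\sum_{k=j}^n\theta'_k\Big)\geq\Big(\sum_{k=j}^n\theta_k\Big)\Big(\sum_{k=i}^n\theta'_k\Big)\qquad\text{for all }1\leq i\leq j\leq n.
\end{equation}
Our main purpose is to prove

\begin{theorem}[{\cite[Theorems 2.2 and 4.4]{Fried21}}]\label{thm:hr}
Let $n\in\N$ and $u>0$. If $\Theta,\Theta'\sim\U(\Delta^{n,u})$ are independent, then
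$$\PP(\Theta\leq\hr\Theta')=\frac{1}{2^{n-1}}.$$
\end{theorem}

The other two theorems concern $\max(\Theta)=\max\{\Theta_1,\ldots,\Theta_n\}$. The first is Whitworth's formula, in the form given in \cite{Fried21}.

\begin{theorem}[{\cite[Theorem 2.3 and Lemma 5.1]{Fried21}}]\label{thm:whit}
Let $n\geq2$ and $\Theta\sim\U(\Delta^{n,u})$. If $\frac{u}{n-m}<b\leq\frac{u}{n-m-1}$ for an integer $0\leq m\leq n-2$, then
$$\PP(\max(\Theta)\leq b)=\frac{1}{u^{n-1}}\sum_{k=0}^m(-1)^k\binom nk\big((n-k)b-u\big)^{n-1}.$$
\end{theorem}

\begin{theorem}[{\cite[Theorems 2.4 and 5.7]{Fried21}}]\label{thm:mom}
Let $n,t\in\N$ and $\Theta\sim\U(\Delta^{n,u})$. Then
$$\E{\max(\Theta)^t}=\frac{u^t}{\binom{n-1+t}{t}}\,f(n,t),\qquad\text{where}\quad f(n,t)=\sum_{k=1}^n(-1)^{k-1}\binom nk\frac1{k^t}.$$
With $H_n=\sum_{k=1}^n1/k$ and $H_n^{(2)}=\sum_{k=1}^n1/k^2$, the expectation and the variance are
$$\E{\max(\Theta)}=\frac{uH_n}{n},\qquad\textnormal{Var}(\max(\Theta))=\frac{u^2\big(nH_n^{(2)}-H_n^2\big)}{n^2(n+1)}.$$
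\end{theorem}

\section{Preliminaries}\label{sec:pre}

For $n=1$ the simplex is a point and Theorems \ref{thm:hr} and \ref{thm:mom} are trivial, so from now on $n\geq2$. Then $\Theta\sim\U(\Delta^{n,u})$ means that $(\Theta_1,\ldots,\Theta_{n-1})$ has a constant density on
$$\{x\in[0,\infty)^{n-1}\;|\;x_1+\cdots+x_{n-1}\leq u\}$$
and that $\Theta_n=u-\Theta_1-\cdots-\Theta_{n-1}$. In particular, the coordinates of $\Theta$ have no atoms and are almost surely positive, and $\Theta/u\sim\U(\Delta^n)$. We write $x_+=\max\{x,0\}$ and $[n]=\{1,\ldots,n\}$.

\section{The hazard rate order}\label{sec:hr}

\begin{proof}[Proof of Theorem \ref{thm:hr}]
Put $S_i=\Theta_i+\cdots+\Theta_n$ and $S'_i=\Theta'_i+\cdots+\Theta'_n$; these are almost surely positive. Condition (\ref{eq:def}) says that $S'_i/S_i$ is nondecreasing in $i$, that is, $S_{i+1}/S_i\leq S'_{i+1}/S'_i$ for all $i<n$. Since $S_{i+1}=S_i-\Theta_i$, this means that all the events
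$$A_i=\left\{\frac{\Theta_i}{S_i}\geq\frac{\Theta'_i}{S'_i}\right\},\qquad 1\leq i\leq n-1,$$
occur.

Fix $i<n$ and condition on the first $i-1$ coordinates of both $\Theta$ and $\Theta'$. This determines $S_i$, $S'_i$ and the events $A_1,\ldots,A_{i-1}$. A constant density is constant on every slice, so the remaining coordinates are conditionally uniform on $\Delta^{n-i+1,S_i}\times\Delta^{n-i+1,S'_i}$. Hence
$$X=\frac{(\Theta_i,\ldots,\Theta_n)}{S_i}\qquad\text{and}\qquad X'=\frac{(\Theta'_i,\ldots,\Theta'_n)}{S'_i}$$
are conditionally independent and both uniform on $\Delta^{n-i+1}$. Now $A_i=\{X_1\geq X'_1\}$, and a tie has probability $0$ because $n-i+1\geq2$. Interchanging $X$ and $X'$ shows that $A_i$ has conditional probability $1/2$. Thus
$$\PP(A_1\cap\cdots\cap A_i)=\tfrac12\,\PP(A_1\cap\cdots\cap A_{i-1}),$$
where the empty intersection has probability $1$. Taking $i=1,\ldots,n-1$ gives the theorem.
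\end{proof}

\section{The maximal coordinate}\label{sec:max}

Both remaining theorems come from the joint distribution function of $\Theta$ \cite[Lemma 2.1]{Fried21}. We recall its classical proof.

\begin{lemma}\label{lem:cdf}
Let $\Theta\sim\U(\Delta^{n,u})$ and $a_1,\ldots,a_n>0$. Then
$$\PP(\Theta_1\leq a_1,\ldots,\Theta_n\leq a_n)=\sum_{K\subseteq[n]}(-1)^{|K|}\Big(1-\frac1u\sum_{k\in K}a_k\Big)_+^{n-1}.$$
In particular, for $x>0$,
\begin{equation}\label{eq:tail}
\PP(\max(\Theta)>x)=\sum_{k=1}^n(-1)^{k-1}\binom nk\Big(1-\frac{kx}{u}\Big)_+^{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K\subseteq[n]$ and $a=\sum_{k\in K}a_k$. The points of $\Delta^{n,u}$ with $\theta_k\geq a_k$ for all $k\in K$ form a translate of $\Delta^{n,u-a}$ if $a<u$, and there is at most one such point otherwise. As the simplices have dimension $n-1$, the probability that $\Theta_k>a_k$ for all $k\in K$ is $(1-a/u)_+^{n-1}$. Inclusion-exclusion gives the first formula, and the choice $a_1=\cdots=a_n=x$ gives the second.
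\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whit}]
Let $v=nb-u>0$. The isometry $\theta\mapsto(b-\theta_1,\ldots,b-\theta_n)$ maps $\Delta^{n,u}\cap[0,b]^n$ onto $\Delta^{n,v}\cap[0,b]^n$, and the volume of $\Delta^{n,v}$ is $(v/u)^{n-1}$ times that of $\Delta^{n,u}$. Applying (\ref{eq:tail}) on $\Delta^{n,v}$, we get
$$\PP(\max(\Theta)\leq b)=\frac1{u^{n-1}}\sum_{k=0}^n(-1)^k\binom nk(v-kb)_+^{n-1}.$$
Finally, $v-kb=(n-k)b-u$ is positive exactly when $k\leq m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
Multiply (\ref{eq:tail}) by $tx^{t-1}$, integrate over $x>0$ and substitute $y=kx/u$ in the $k$th term. The same beta integral appears in every term, so
$$\E{\max(\Theta)^t}=u^tf(n,t)\int_0^1ty^{t-1}(1-y)^{n-1}\,dy=\frac{u^t}{\binom{n-1+t}{t}}\,f(n,t).$$
It remains to evaluate $f(n,1)$ and $f(n,2)$. Since $\prod_{j\in[n]\setminus\{k\}}\frac{j}{j-k}=(-1)^{k-1}\binom nk$, partial fractions give
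$$\prod_{k=1}^n\frac1{1-z/k}=\sum_{k=1}^n(-1)^{k-1}\binom nk\frac1{1-z/k}.$$
Comparing the coefficients of $z$ and $z^2$, we find $f(n,1)=H_n$ and
$$f(n,2)=\sum_{1\leq j\leq k\leq n}\frac1{jk}=\frac{H_n^2+H_n^{(2)}}{2}.$$
Hence $\E{\max(\Theta)}=uH_n/n$ and
\[
\textnormal{Var}(\max(\Theta))=\frac{u^2\big(H_n^2+H_n^{(2)}\big)}{n(n+1)}-\frac{u^2H_n^2}{n^2}=\frac{u^2\big(nH_n^{(2)}-H_n^2\big)}{n^2(n+1)}.\qedhere
\]
\end{proof}

\section{Discussion}

The proof in Section \ref{sec:hr} accounts for the number $2^{n-1}$. It applies equally when some of the $A_i$ are replaced by their complements, so the $2^{n-1}$ possible outcomes of comparing the hazard rates are equally likely, and $\Theta\leq\hr\Theta'$ is one of them.

It also shows that uniformity is not essential. Let $\Theta$ and $\Theta'$ be independent with the same Dirichlet density on $\Delta^n$, proportional to $\prod_{k=1}^n\theta_k^{\alpha_k-1}$ with $\alpha_1,\ldots,\alpha_n>0$. Fixing the first $i-1$ coordinates and rescaling the rest leaves a density proportional to $\prod_{k=i}^nx_{k-i+1}^{\alpha_k-1}$, whatever the fixed values are. So $X$ and $X'$ are again conditionally independent with a common density, and $\PP(\Theta\leq\hr\Theta')=1/2^{n-1}$. This bears on the randomness test proposed in \cite[Section 6]{Fried21}, which counts the ordered pairs in a sample of pairs. When it is based on the hazard rate order, the test cannot distinguish independent uniform points of the simplex from independent points with any other common Dirichlet distribution.

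\end{document}
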